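\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\VM}{\mathcal V_M}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{{\Large\bfseries Every Rational Polytope Is a Face of a Strict Local
Minimizer of the Symmetric Mahler Volume}\\[0.5em]
{\normalsize\itshape Coplanarity rigidity, secondary polytopes and
arithmetic sections of the cube}}
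\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local minima of the Mahler volume among all origin-symmetric convex
bodies. The first main result characterizes the symmetric polytopes at which
the Mahler volume grows at least linearly with the Banach--Mazur distance. This
happens exactly when the coplanarity relations are infinitesimally rigid under
symmetric deformations and two products of secondary polytopes, one over the
facets and one over the polar facets, have a common relative interior point.

The second main result shows that such minimizers are universal. For a proper
nonzero rational subspace \(E\subset\R^N\), let
\[
K_m(E)=\bigl\{x\in[-1,1]^{N\times m}:\ \text{the vector of row sums of \(x\) lies in \(E\)}\bigr\}.
\]
For all sufficiently large even \(m\), this section of the cube is a strict
local minimizer modulo linear maps. Consequently every polytope with rational
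vertices is affinely equivalent to a face of a strict local minimizer of higher
dimension. Every finite-dimensional normed space is almost isometric to a
\(1\)-complemented subspace of a space whose unit ball is such a minimizer. As
\(m\to\infty\), the ratio of the Mahler volume of \(K_m(E)\) to that of the cube
of the same dimension tends to \((2\sqrt3/\pi)^{\operatorname{codim}E}\).
\end{abstract}

\tableofcontents

\section{Introduction}

Mahler~\cite{Mahler} conjectured that
\[
\VM(K):=\vol(K)\vol(K^\circ)\ge\frac{4^n}{n!}
\]
for origin-symmetric convex bodies \(K\subset\R^n\). Iriyeh and
Shibata~\cite{IS} settled the case \(n=3\). A 2026 preprint of
OpenAI~\cite{OpenAI} presents a proof in all dimensions, with equality only for
linear images of Hanner polytopes. Neither result is used below.

A classification of the global minimizers does not describe the local ones.
Nazarov, Petrov, Ryabogin and Zvavitch~\cite{NPRZ} proved strict local
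minimality of the cube, and Kim~\cite{Kim} extended this to Hanner polytopes.
Kim and Reisner~\cite{KR} treated the simplex in the nonsymmetric problem.

A second line of work looks for restrictions on the shape of a local minimizer.
It has no point of positive Gauss curvature~\cite{RSW,HHL}, and in the symmetric
planar case it is a parallelogram~\cite{HHL}. Klartag~\cite{Klartag} obtained a
covariance inequality in the nonsymmetric setting. Restrictions on the face
structure drive the three-dimensional proof of Chen, Li, Xi and Xu~\cite{CLXX},
and are studied in higher dimensions by Guberman~\cite{Guberman}.
See~\cite{FMZ} for a survey. We show that, once the dimension is unrestricted,
no rational polytope can be excluded as a face.

Our starting point is the paper of Jim\'enez Cuevas~\cite{JC} on radial
displacements of the vertices of the cube. It explains linear growth of \(\VM\)
through coplanarity rigidity and a pocket functional, defined by concave
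envelopes on facets, and it compares these with an averaged KKT balance. It asks
for a corresponding description in a full Banach--Mazur neighbourhood. We give
one at every symmetric polytope, by attaching a displacement to each incident
vertex--facet pair and taking envelopes on both the polytope and its polar.

Call a symmetric polytope \(P\) \emph{stable} if there are \(c,\varepsilon>0\)
such that every origin-symmetric convex body \(K\) with \(d(K,P)<\varepsilon\)
satisfies
\[
\log\VM(K)-\log\VM(P)\ge c\,d(K,P).
\]
Here \(d\) is half the logarithm of the Banach--Mazur distance. A stable polytope
is a strict local minimizer modulo linear maps.

There are two main results. The first, Theorem~\ref{thm:criterion}, is the
equivalence
\[
P\text{ is stable}
\quad\Longleftrightarrow\quad
P\text{ is rigid and }\relint\Sigma\cap\relint\Sigma^\circ\ne\varnothing,
\]
where \(\Sigma\) and \(\Sigma^\circ\) are the products of the normalized
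secondary polytopes~\cite{GKZ} of the facets of \(P\) and of \(P^\circ\). Its
form is modelled on Voronoi's theorem that a lattice is extreme exactly when it
is perfect and eutactic~\cite{Voronoi}.

The second, Theorem~\ref{thm:sections}, says that every proper nonzero rational
central section of a cube becomes stable when each coordinate is replicated a
large even number of times. No symmetry or criticality is assumed of the
original section. Theorem~\ref{thm:universal} derives the universality
statements of the abstract. In particular, strict local minimizers can be
arbitrarily far from all unconditional bodies. Hyperplane sections of the cube
were studied by Karasev~\cite{Karasev}, who proved Mahler's inequality for them.

\subsection{A warning about the source of stability}

The following picture motivates the construction but is not used in the proofs.
Up to normalization, the polar of \([-1,1]^{n+1}\cap a^\perp\) has volume
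\(\mathbb E|\sum_ia_i\varepsilon_i|\), with independent random signs
\(\varepsilon_i\); see~\cite{BN}. This function of \(a\) has a corner wherever
\(a^\perp\) contains a vertex of the cube. After \(m\)-fold replication, tilting
the original hyperplane produces a corner of relative size \(m^{-1/2}\), and the
other first-order terms cancel to that order.

Minimality among sections is much weaker than stability, since a competitor may
also bend facets and split vertices. These deformations are controlled by a
separate fact: a random sign has three times the variance of a uniform variable
on \([-1,1]\). Section~\ref{sec:pocket} turns this gap into a pocket inequality
whose constants do not depend on \(m\).

\section{Incidence Labellings and the First Variation}
\label{sec:variation}

Let \(P\subset\R^n\), \(n\ge2\), be an origin-symmetric polytope with interior
points. The letters \(v\) and \(w\) denote vertices of \(P\) and \(P^\circ\). Put
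\[
F_w=\{x\in P:\langle x,w\rangle=1\},\quad
G_v=\{y\in P^\circ:\langle v,y\rangle=1\},\quad
\mathcal I=\{(v,w):\langle v,w\rangle=1\}.
\]
Let \(\mu\) and \(\nu\) be the cone probability measures on \(\partial P\) and
\(\partial P^\circ\). For a symmetric body \(K\) with gauge \(\|\cdot\|_K\) and
support function \(h_K\),
\begin{equation}\label{eq:volumes}
\frac{\VM(K)}{\VM(P)}=\int\|x\|_K^{-n}\,d\mu(x)\int h_K(y)^{-n}\,d\nu(y).
\end{equation}
Let \(\delta(K)\) be the least \(\delta\) with
\(e^{-\delta}P\subset K\subset e^\delta P\). Then
\(d(K,P)=\min_{T\in GL(n)}\delta(TK)\).

For a function \(a\) on the vertices of a polytope, its concave envelope is
\[
U_a(x)=\max\Bigl\{\sum_v\lambda_va(v):\ \lambda_v\ge0,\ \sum_v\lambda_v=1,\
\sum_v\lambda_vv=x\Bigr\}.
\]

\begin{definition}[Two-sided pocket functional]
A \emph{labelling} is a function \(\varphi:\mathcal I\to\R\). It is \emph{even}
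if \(\varphi(-v,-w)=\varphi(v,w)\), and \emph{trivial} if it equals
\(\varphi_T(v,w)=\langle Tv,w\rangle\) for a linear map \(T\). Set
\[
D(\varphi)=\sum_w\int_{F_w}U_{\varphi(\cdot,w)}\,d\mu
+\sum_v\int_{G_v}U_{-\varphi(v,\cdot)}\,d\nu .
\]
\end{definition}

The functional \(D\) is sublinear. The divergence theorem gives
\begin{equation}\label{eq:trace}
\sum_w\int_{F_w}\langle Tx,w\rangle\,d\mu(x)=\frac{\tr T}{n}
=\sum_v\int_{G_v}\langle Tv,y\rangle\,d\nu(y),
\end{equation}
so \(D(\varphi+\varphi_T)=D(\varphi)\). As in~\cite{NPRZ}, the lower bound for
\(\VM\) comes from points of the competitor that lie near faces of \(P\).

\begin{lemma}[Limiting profiles]\label{lem:profiles}
Let \(K_l\) be symmetric bodies with \(\delta(K_l)=O(\delta_l)\), where
\(0<\delta_l\to0\). Along a subsequence, the functions
\[
f_l=(1-\|\cdot\|_{K_l})/\delta_l,\qquad g_l=(1-h_{K_l})/\delta_l
\]
converge locally uniformly to profiles \(f\) and \(g\) on the relative interiors
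of the facets of \(P\) and \(P^\circ\), respectively. Moreover:
\begin{enumerate}
\item \(\bigl(\log\VM(K_l)-\log\VM(P)\bigr)/\delta_l\to
n\bigl(\int f\,d\mu+\int g\,d\nu\bigr)\).
\item For some even \(\varphi\), one has \(f\ge U_{\varphi(\cdot,w)}\) on each
\(\relint F_w\) and \(g\ge U_{-\varphi(v,\cdot)}\) on each \(\relint G_v\).
\item If \(f(x)=\langle Tx,w\rangle\) on each \(\relint F_w\) and
\(g(y)=-\langle Tv,y\rangle\) on each \(\relint G_v\), for one linear map \(T\),
then \(d(K_l,P)=o(\delta_l)\).
\end{enumerate}
\end{lemma}

\begin{proof}
On each facet the functions are concave and uniformly bounded. This gives the
subsequence, and (1) follows from~\eqref{eq:volumes} by bounded convergence.

For (2), extend \(g|_{\relint G_v}\) to a concave function \(g_v\) on \(G_v\) by
taking limits along segments \cite[Theorem~7.5]{Rock}. Define
\(\varphi(v,w)=-g_v(w)\). Concavity gives the inequality for \(g\).

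Fix \((v,w)\in\mathcal I\) and \(y\in\relint G_v\), and put \(y_t=w+t(y-w)\) for
\(0<t<\frac12\). Let \(p_l\in K_l\) maximize \(\langle\cdot,y_t\rangle\). Since
\(y_t\) exposes \(v\), we have \(p_l\to v\). Since \(w=2y_t-y_{2t}\),
\[
\langle p_l,w\rangle\ge2h_{K_l}(y_t)-h_{K_l}(y_{2t})
=1-\delta_l\bigl(2g_l(y_t)-g_l(y_{2t})\bigr).
\]
Letting \(t\) tend to zero slowly with \(l\) gives points \(p_l^v\in K_l\) with
\[
p_l^v\to v,\qquad
\langle p_l^v,w\rangle\ge1+\delta_l\varphi(v,w)-o(\delta_l).
\]
Let \(x=\sum\lambda_vv\in\relint F_w\) be a convex combination, and put
\(z_l=\sum\lambda_vp_l^v\in K_l\). The points \(z_l/\langle z_l,w\rangle\) tend to
\(x\) within the hyperplane of \(F_w\), and their gauges are at most
\(1/\langle z_l,w\rangle\). Hence \(f(x)\ge\sum\lambda_v\varphi(v,w)\), which
proves (2).

For (3), replace \(K_l\) by \((I+\delta_lT)^{-1}K_l\). By local uniform
convergence, this subtracts \(\langle Tx,w\rangle\) from \(f\) and adds
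\(\langle Tv,y\rangle\) to \(g\). So we may assume \(f=g=0\). Let \(p_l\in K_l\)
maximize \(\langle\cdot,w\rangle\), fix \(x\in\relint F_w\), and let \(z_l\in K_l\)
be the midpoint of \(p_l\) and \(x/\|x\|_{K_l}\). The points
\(z_l/\langle z_l,w\rangle\) eventually stay in a compact subset of
\(\relint F_w\). Therefore \(\langle z_l,w\rangle\le1+o(\delta_l)\), and so
\(\langle p_l,w\rangle\le1+o(\delta_l)\). This shows
\(K_l\subset(1+o(\delta_l))P\). The same argument applies to the polars.
\end{proof}

\begin{lemma}[Realization of a labelling]\label{lem:realize}
For every even \(\varphi\) there are symmetric polytopes \(K_t\), defined for
small \(t>0\), with \(\delta(K_t)=O(t)\) and
\[
\log\VM(K_t)-\log\VM(P)\le ntD(\varphi)+O(t^2).
\]
If \(d(K_t,P)=o(t)\), then \(\varphi\) is trivial.
\end{lemma}

\begin{proof}
Choose finite sets of vectors \(\mathcal A_w=-\mathcal A_{-w}\) and
\(\mathcal B_v\) such that
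\[
U_{\varphi(\cdot,w)}=\min_{a\in\mathcal A_w}\langle\cdot,a\rangle\ \text{ on }F_w,
\qquad
-U_{-\varphi(v,\cdot)}=\max_{b\in\mathcal B_v}\langle b,\cdot\rangle\ \text{ on }G_v .
\]
Let \(K_t^\circ\) be the convex hull of all \(w-ta\) with \(a\in\mathcal A_w\). On
\(F_w\) we have \(\|x\|_{K_t}\ge1-tU_{\varphi(\cdot,w)}(x)\). At a fixed relative
interior point, equality holds for small \(t\).

For incident \(v,w\) we have
\(\langle b,w\rangle\le\varphi(v,w)\le\langle v,a\rangle\), so
\(\langle v+tb,w-ta\rangle\le1+O(t^2)\). For nonincident pairs this product is
less than \(1\) when \(t\) is small. Thus \(v+tb\in(1+O(t^2))K_t\), and
\(h_{K_t}\ge1-tU_{-\varphi(v,\cdot)}-O(t^2)\) on \(G_v\). The volume bound follows
from~\eqref{eq:volumes}.

Suppose \(\delta(T_t^{-1}K_t)=o(t)\). Then \(\delta(T_tP)=O(t)\). After passing to
a sequence and composing with an automorphism of \(P\), we have \(T_t\to I\).
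Evaluating support functions at \(n\) independent vectors that expose \(v\) gives
\(T_tv-v=O(t)\). We may therefore assume \((T_t-I)/t\to T\). Comparing the gauges
of \(K_t\) and \(T_tP\) on \(\relint F_w\) gives
\(U_{\varphi(\cdot,w)}(x)=\langle Tx,w\rangle\). Hence \(\varphi=\varphi_T\).
\end{proof}

\section{KKT Equilibrium and the Stability Criterion}
\label{sec:criterion}

A triangulation of \(F_w\) without new vertices defines a weight on its
vertices: each simplex \(\Delta\) gives \(\mu(\Delta)/n\) to each of its \(n\)
vertices. The convex hull of these weight vectors is a rescaled secondary
polytope~\cite{GKZ,DRS}. Its support function is \(a\mapsto\int_{F_w}U_a\,d\mu\),
because \(U_a\) dominates every piecewise affine interpolant of \(a\) and equals
one of them.

Let \(\Sigma\subset\R^{\mathcal I}\) be the product of these polytopes over all
\(w\). Define \(\Sigma^\circ\subset\R^{\mathcal I}\) in the same way from the
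facets \(G_v\) and the measure \(\nu\). Then \(D\) is the support function of
\(\Sigma-\Sigma^\circ\).

\begin{definition}[Rigidity and balance]
A \emph{flex} is a labelling for which all the functions \(\varphi(\cdot,w)\) and
\(\varphi(v,\cdot)\) are affine. The polytope \(P\) is \emph{rigid} if every even
flex is trivial. It is \emph{balanced} if
\(\Sigma\cap\Sigma^\circ\ne\varnothing\), and \emph{strictly balanced} if
\(\relint\Sigma\cap\relint\Sigma^\circ\ne\varnothing\).
\end{definition}

A flex can be written as
\(\varphi(v,w)=\langle\dot v,w\rangle=-\langle v,\dot w\rangle\), so it is a
first-order motion preserving all coplanarities. Since \(U_a+U_{-a}\ge0\), with
equality everywhere exactly for affine \(a\),
\begin{equation}\label{eq:flex}
\varphi\text{ is a flex}\quad\Longleftrightarrow\quad D(\varphi)+D(-\varphi)=0.
\end{equation}
Balance means \(D\ge0\). Strict balance means
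\(0\in\relint(\Sigma-\Sigma^\circ)\), that is, \(D\ge0\) and \(D(\varphi)=0\)
implies \(D(-\varphi)=0\).

\begin{lemma}[Reduction to invariant labellings]\label{lem:average}
Let \(\mathcal G\) be a group of linear automorphisms of \(P\). If \(D\ge0\) on
\(\mathcal G\)-invariant labellings, then \(P\) is balanced. If \(D>0\) on all
nontrivial \(\mathcal G\)-invariant labellings, then \(P\) is strictly balanced.
\end{lemma}

\begin{proof}
The group is finite and preserves \(D\). The average \(\bar\varphi\) of
\(\varphi\) satisfies \(D(\varphi)\ge D(\bar\varphi)\ge0\). Under the second
hypothesis, \(D(\varphi)=0\) forces \(\bar\varphi\) to be trivial. The identity
\(-\varphi=\sum_{g\ne1}g\varphi-|\mathcal G|\bar\varphi\) then gives
\(D(-\varphi)\le0\).
\end{proof}

\begin{theorem}[Stability criterion]\label{thm:criterion}
An origin-symmetric polytope that locally minimizes \(\VM\) among
origin-symmetric bodies is balanced. For every origin-symmetric polytope \(P\),
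the following are equivalent:
\begin{enumerate}
\item \(P\) is stable;
\item \(D(\varphi)>0\) for every nontrivial even labelling \(\varphi\);
\item \(P\) is rigid and strictly balanced.
\end{enumerate}
\end{theorem}

\begin{proof}
At a local minimizer, Lemma~\ref{lem:realize} gives \(D\ge0\) on even labellings.
Lemma~\ref{lem:average} with \(\mathcal G=\{\pm I\}\) gives balance. If \(P\) is
stable and \(D(\varphi)=0\) for an even \(\varphi\), the bodies of
Lemma~\ref{lem:realize} satisfy \(d(K_t,P)=O(t^2)\), so \(\varphi\) is trivial.
Thus (1) implies (2).

Assume (2) and suppose (1) fails. There are bodies with
\(\delta_l=\delta(K_l)=d(K_l,P)\to0\), \(\delta_l>0\), and
\(\log\VM(K_l)-\log\VM(P)\le\delta_l/l\). Lemma~\ref{lem:profiles} gives
\[
0\ge\int f\,d\mu+\int g\,d\nu\ge D(\varphi)\ge0.
\]
Hence \(\varphi\) is trivial and the profiles equal its envelopes. Part (3) of
that lemma contradicts \(d(K_l,P)=\delta_l\).

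Finally, (2) implies rigidity by~\eqref{eq:flex} and strict balance by
Lemma~\ref{lem:average}. Under (3) we have \(D\ge0\), and an even zero of \(D\) is
a flex, hence trivial.
\end{proof}

\section{Replicated Sections and Their Combinatorial Rigidity}
\label{sec:sections}

Fix a subspace \(E\subset\R^N\) spanned by rational vectors, of dimension
\(r\ge1\) and codimension \(k\ge1\). Write \(E=\ker A\), where \(A\) is a
\(k\times N\) integer matrix with columns \(a_1,\dots,a_N\). By rationality,
\[
\Gamma_0=E\cap2\Z^N
\]
is a lattice of full rank in \(E\).

Let \(m\ge4\) be even. Split \(\Omega=[N]\times[m]\) into its \(N\) rows, and let
\(j(i)\) be the row of \(i\in\Omega\). Let \(S(x)\in\R^N\) be the vector of row
sums of \(x\in\R^\Omega\). Put
\[
L=S^{-1}(E),\qquad K=K_m(E)=L\cap[-1,1]^\Omega,\qquad n=\dim L=Nm-k.
\]
We apply the preceding notation with \(P=K\). From now on, constants \(c,C>0\)
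depend only on \(A\), and \(o(1)\) refers to \(m\to\infty\). All estimates are
asserted for sufficiently large even \(m\).

The polar is \(K^\circ=\conv\{\pm e_i\}\subset L^*\), where \(e_i(x)=x_i\). Each
\(\pm e_i\) is a vertex: consider the point with \(x_i=1\), the rest of that row
equal to \(-1/(m-1)\), and all other rows zero.

Call a coordinate \emph{fractional} if it lies in \((-1,1)\). A point of \(K\) is
a vertex exactly when the columns \(a_{j(i)}\), indexed by its fractional
coordinates, are linearly independent. So a vertex \(v\) has at most one
fractional coordinate in row \(j\), and has one exactly when \(S_j(v)\notin2\Z\).
In particular, \(S(v)\) determines \(v\) up to permutations within rows. Let
\(\Gamma\) and \(\Gamma_w\) be the images under \(S\) of the vertex sets of \(K\)
and \(F_w\).

\begin{lemma}[Rounding to vertices]\label{lem:round}
Every \(x\in K\) is a convex combination of vertices \(v\) with
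\(\|S(v)-S(x)\|_\infty\le2\). If \(S(x)\in\Gamma\), one may require
\(S(v)=S(x)\).
\end{lemma}

\begin{proof}
Choose integers \(t_j\) such that \(x\) lies in the polytope
\[
\{y\in K:2t_j\le S_j(y)\le2t_j+2\text{ for all }j\},
\]
and let \(y\) be one of its vertices. No row of \(y\) has two fractional
coordinates, since these could move in opposite directions. In a row with one
fractional coordinate, both added inequalities are strict. A dependence among
the corresponding columns would therefore let \(y\) move both ways inside the
polytope. So \(y\) is a vertex of \(K\).

If \(s\in\Gamma\), a vertex of the fibre \(\{y\in K:S(y)=s\}\) also has at most one
fractional coordinate per row. It is therefore a rowwise permutation of a vertex
of \(K\) with sum \(s\).
\end{proof}

\begin{proposition}[Coplanarity rigidity]\label{prop:rigid}
The polytope \(K\) is rigid.
\end{proposition}

\begin{proof}
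An even labelling that is affine on each facet has the form
\(\varphi(v,\pm e_i)=\pm(Tv)_i\) for a linear map \(T:L\to\R^\Omega\). Let
\(v\in L\) be a sign vector. Then \(G_v\) has all the \(v_ie_i\) as vertices. If
\(\varphi(v,\cdot)\) is affine, it is evaluation at a vector of \(L\), and that
vector must be \(Tv\).

The sign vectors in \(L\) span \(L\). Indeed, differences of those with zero row
sums span \(\ker S\), and for large \(m\) every element of a fixed basis of
\(\Gamma_0\) is the sum vector of one of them. So a flex has \(TL\subset L\) and is
trivial.
\end{proof}

\section{Polar triangulations and Gaussian weights}
\label{sec:polar}

Call \(J\subset[N]\) a \emph{basis} if the submatrix \(A_J\) is square and
invertible. For \(B\subset\Omega\), let \(A_B\) have columns \(a_{j(i)}\),
\(i\in B\). Call \(\tau\in\R^k\) \emph{generic} if it is not in the span of any
\(k-1\) columns.

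We triangulate the polar facets by the standard perturbation of the right-hand
side; see~\cite{DRS}. For a vertex \(v\) and generic \(\tau\), consider
\[
\{u\in\R^\Omega:\ AS(u)=\tau,\ \ v_iu_i\le0\text{ whenever }|v_i|=1\}.
\]
This polyhedron is nonempty, as one sees by subtracting a large multiple of
\(v\) from any solution of the equation. Its recession cone is the tangent cone
of \(K\) at \(v\). Its vertices correspond to the \(k\)-sets \(B\) such that
\(A_B\) is invertible, \(B\) contains the fractional coordinates of \(v\), and
\[
v_i=-\sign(A_B^{-1}\tau)_i\qquad\text{for every }i\in B\text{ with }|v_i|=1.
\]
By genericity, exactly the \(n\) inequalities outside \(B\) are tight there. Hence
the normal fan triangulates \(G_v\) into the \emph{cells}
\(\conv\{v_ie_i:i\notin B\}\).

Normalize volume on \(L\) so that \(\int_{\R^\Omega}=\int_{\R^k}\int_L\) under the
map \(AS\). In the coordinates outside \(B\) it is Lebesgue measure divided by
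\(|\det A_B|\). For the dual volume, the cone over a cell has volume
\(|\det A_B|/n!\). Its \(\nu\)-mass is thus \(|\det A_B|/Z\), where
\(Z=n!\vol(K^\circ)\).

A \emph{rule} assigns a generic vector \(\tau(s)\) to each \(s\in E\). It
triangulates \(G_v\) using \(\tau(S(v))\), and so defines a point
\(\pi\in\Sigma^\circ\). For every labelling,
\begin{equation}\label{eq:Dlower}
D(\varphi)\ge\sum_w\int_{F_w}U_{\varphi(\cdot,w)}\,d\mu-\langle\pi,\varphi\rangle .
\end{equation}

The \emph{type} of a cell is \((J,s)=(j(B),S(v))\). Here \(J\) is a basis and \(s\)
belongs to the lattice
\[
\Lambda_J=\{s\in E:s_j\in2\Z\text{ for all }j\notin J\}\supset\Gamma_0,
\]
whose covolume is \(2^r\sqrt{\det AA^T}/|\det A_J|\). Let \(\sigma\) be the vector
of row sums of the coordinates outside \(B\). For \(j\notin J\) we have
\(\sigma_j=s_j\). For \(j\in J\), the number \(\sigma_j\) is the odd integer
nearest to \(s_j\), with ties resolved by
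\begin{equation}\label{eq:tie}
\sigma_j-s_j=\sign\bigl(A_J^{-1}\tau(s)\bigr)_j\qquad(s_j\in2\Z).
\end{equation}
Thus the type determines \(\sigma\). Conversely, given \(s\in\Lambda_J\), every
choice of \(B\) and of signs outside \(B\) with row sums \(\sigma\) gives a cell.
The total mass of the cells of type \((J,s)\) is therefore
\begin{equation}\label{eq:omega}
\omega(J,s)=\frac{m^k2^n}{Z}\,|\det A_J|
\prod_{j\notin J}b_m(\sigma_j)\prod_{j\in J}b_{m-1}(\sigma_j),
\end{equation}
where \(b_l(t)\) is the probability that \(l\) independent signs sum to \(t\). The
probability measure
\[
p(s)=\sum_{J:\,s\in\Lambda_J}\omega(J,s)=\sum_{v:\,S(v)=s}\nu(G_v)
\]
on \(\Gamma\) is even and does not depend on the rule. Define also
\[
q(s)=\begin{cases}p(s),&|s|\le m^{2/3},\\
m^{-r/2}e^{-|s|^2/m},&|s|>m^{2/3},\end{cases}
\qquad
\pi_w(s)=2n\sum_{v\in F_w,\ S(v)=s}\pi(v,w).
\]
Let \(\gamma\) be the standard Gaussian measure on \(E\).

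\begin{lemma}[Polar weights]\label{lem:weights}
There is \(c_0>0\) such that, uniformly in the rule and in \(s\in\Lambda_J\),
\begin{equation}\label{eq:local}
\omega(J,s)=c_0|\det A_J|\,m^{-r/2}\bigl(e^{-|s|^2/(2m)}+o(1)\bigr),
\qquad
\omega(J,s)\le Cm^{-r/2}e^{-|s|^2/(3m)}.
\end{equation}
Under \(p\), the law of \(s/\sqrt m\) tends to \(\gamma\). Uniformly in the rule,
in \(w\) and in \(s\in\Gamma_w\),
\begin{equation}\label{eq:sandwich}
q(s)\ge cm^{-r/2}e^{-|s|^2/m},\qquad (1-o(1))\,q(s)\le\pi_w(s)\le2p(s).
\end{equation}
\end{lemma}

\begin{proof}
For \(t\equiv l\pmod2\) one has
\(b_l(t)=2(2\pi l)^{-1/2}(e^{-t^2/(2l)}+o(1))\), uniformly in \(t\). When
\(b_l(t)>0\), Stirling's formula gives
\[
cl^{-1/2}e^{-0.7\,t^2/l}\le b_l(t)\le Cl^{-1/2}e^{-t^2/(3l)},
\]
because the binomial rate function lies between \(u^2/2\) and \(u^2\log2\) on
\([-1,1]\). Insert these estimates in~\eqref{eq:omega}, using
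\(\|\sigma-s\|_\infty\le1\). Summation over the lattices \(\Lambda_J\) and the
Cauchy--Binet formula give
\begin{equation}\label{eq:Z}
Z=(1+o(1))\,2^{n+k}m^k(2\pi m)^{-k/2}\sqrt{\det AA^T}.
\end{equation}
This proves~\eqref{eq:local} and the convergence of \(p\). It also shows that
every nonzero \(\omega(J,s)\) is at least \(cm^{-r/2}e^{-0.7|s|^2/m}\), which gives
the lower bound on \(q\).

Take \(w=e_i\) and \(j=j(i)\); the case \(-e_i\) is analogous. In a cell of type
\((J,s)\), let \(t_J\) be the number of coordinates in row \(j\) that lie outside
\(B\) and equal \(1\). Then \(t_J=(m+s_j)/2+O(1)\), and permutation symmetry gives
\[
\pi_w(s)=2\sum_J\omega(J,s)\,t_J/m .
\]
This is at most \(2p(s)\), and equals \((1+o(1))p(s)\) for \(|s|\le m^{2/3}\). Every
triangulation uses all vertices, so some term is nonzero when \(s\in\Gamma_w\).
Hence \(\pi_w(s)\ge cm^{-1-r/2}e^{-0.7|s|^2/m}\). For \(|s|>m^{2/3}\) this exceeds
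\(q(s)\).
\end{proof}

\section{Discrete convexification on a facet}
\label{sec:pocket}

Fix \(w=e_i\). Write \(F=F_w\), and let \(\mu_F\) be the uniform probability
measure on \(F\). All sums over \(s\) in this section run over \(\Gamma_w\), which
contains every \(s\in\Gamma\) with \(|s|\le m^{2/3}\).

\subsection{Row sums of a uniform point}

Call \(x\in F\) \emph{regular} if every coordinate other than \(x_i\) has absolute
value at most \(1-m^{-2}\), and every row has at least \(m/8\) coordinates in
\([-\frac12,\frac12]\).

\begin{lemma}[Primal weights]\label{lem:primal}
Under \(\mu_F\), the law of \(S(x)\sqrt{3/m}\) tends to \(\gamma\), and
\begin{equation}\label{eq:tail}
\mu_F\{x:\|S(x)-s\|_\infty\le2\}\le C_1e^{-|s|^2/(2m)}q(s)\qquad(s\in\Gamma_w).
\end{equation}
For fixed \(R\), the conditional probability that \(x\) is regular given
\(S(x)=z\) tends to \(1\), uniformly for \(|z|\le R\sqrt m\). Finally,
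\(2n\mu(F)=1+o(1)\).
\end{lemma}

\begin{proof}
Let \(u_l\) be the density of a sum of \(l\) independent uniform variables on
\([-1,1]\). By the local limit theorem~\cite[Chapter~VII]{Petrov},
\(\sqrt l\,u_l(\sqrt l\,\cdot)\) tends uniformly to the centred normal density of
variance \(1/3\). Also
\[
u_l(t)\le Cl^{-1/2}e^{-3t^2/(2l)} .
\]
To see this for \(|t|\le l\), tilt exponentially with parameter
\(\lambda=3t/l\in[-3,3]\) and use \(\sinh\lambda/\lambda\le e^{\lambda^2/6}\). The
tilted sum is log-concave with variance at least \(cl\), so its density is at most
\(Cl^{-1/2}\).

The density of \(S(x)\) at \(z\in E\) is proportional to
\(u_{m-1}(z_{j(i)}-1)\prod_{j\ne j(i)}u_m(z_j)\). This gives the limit law and
bounds the density by \(Cm^{-r/2}e^{-3|z|^2/(2m)}\). Together
with~\eqref{eq:sandwich}, it proves~\eqref{eq:tail}.

Condition on \(S(x)=z\) with \(|z|\le R\sqrt m\). In a row with
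\(l\in\{m-1,m\}\) free coordinates summing to \(t\), the law of any \(m/2\) of them
has density at most \(\max u_{l-m/2}/u_l(t)=O_R(1)\) with respect to independent
uniform variables. A union bound and the law of large numbers give the claim
about regularity.

Last, let \(j=j(i)\). Apply~\eqref{eq:trace} to the projection of \(L\) that
subtracts from row \(j\) its average and sets the other rows to zero. Its trace
is \(m-1\), so
\[
\frac{m-1}{n}=2m\,\mu(F)\int_F\Bigl(1-\frac{S_j(x)}m\Bigr)d\mu_F .
\]
The integral is \(1+O(m^{-1/2})\).
\end{proof}

\subsection{Envelopes and the pocket inequality}

A function \(\psi\) on \(\Gamma_w\) defines the vertex function \(\psi\circ S\) on
\(F\). We denote its envelope by \(U_\psi\), and write
\(\psi_\pm=\max(\pm\psi,0)\).

\begin{lemma}[Lifting a distribution of row sums]\label{lem:lift}
Fix \(R\), and let \(m\) be large in terms of \(R\). Let \(x\in F\) be regular with
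\(|S(x)|\le R\sqrt m\). If \(\rho\le Rp\) is a probability measure on \(\Gamma_w\)
with mean \(S(x)\), then \(U_\psi(x)\ge\sum\psi\rho\) for every \(\psi\).
\end{lemma}

\begin{proof}
It suffices to write \(x=\sum\rho(s)y(s)\) with \(y(s)\in F\) and \(S(y(s))=s\).
Lemma~\ref{lem:round} then gives \(U_\psi(y(s))\ge\psi(s)\), and \(U_\psi\) is
concave.

The set \(\{|s|>m/40\}\) has \(\rho\)-mass \(\eta\le e^{-cm}\)
by~\eqref{eq:local}. On this set choose any admissible \(y(s)\), and put
\[
x'=\frac1{1-\eta}\Bigl(x-\sum_{|s|>m/40}\rho(s)y(s)\Bigr).
\]
Then \(x'_i=1\) and \(\|x'-x\|_\infty\le4\eta\). Let \(d_j\in\R^\Omega\) be the
uniform probability vector on the coordinates of row \(j\) where \(x\) has absolute
value at most \(\frac12\). For \(|s|\le m/40\) set
\[
y(s)=x'+\sum_j\bigl(s_j-S_j(x')\bigr)d_j .
\]
The correction changes only those coordinates, and each by at most
\((m/20)(8/m)=0.4\). Hence \(y(s)\in F\) and \(S(y(s))=s\). The conditional mean of
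\(s\) on \(\{|s|\le m/40\}\) is \(S(x')\), so these points average to \(x'\).
\end{proof}

\begin{proposition}[Uniform pocket inequality]\label{prop:pocket}
For all sufficiently large even \(m\) and every \(a:\Gamma_w\to\R\), there is an
affine function \(\ell\) on \(E\) such that \(\psi=a-\ell\) satisfies
\[
\int_FU_\psi\,d\mu_F\ge3\sum\psi_+\,p-\frac34\sum\psi_-\,q .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Measures with a prescribed small mean.}
There is a constant \(c_1>0\) such that every \(z\in E\) with
\(|z|\le c_1\sqrt m\) is the mean of a probability measure \(\rho'\le4p\) supported
in \(\{|s|\le m^{2/3}\}\). To see this, take an orthonormal basis
\(\theta_1,\dots,\theta_r\) of \(E\) and a large fixed \(R_0\). Condition \(p\) on
each of the half-balls
\[
\{|s|\le R_0\sqrt m,\ \pm\langle s,\theta_l\rangle>0\}.
\]
Their masses exceed \(1/4\). Their means, divided by \(\sqrt m\), tend to
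\(\pm c\theta_l\). Convex combinations give the claim.

\emph{Step 2: Choice of the affine function.}
Maximize \(\sum a\rho\) over probability measures \(\rho\le8p\) on \(\Gamma_w\) with
mean zero. This linear program is feasible by Step~1. Let \(\rho_0\) be an optimal
solution. The multipliers of the mass and mean constraints define an affine
function \(\ell\). By complementary slackness for \(\psi=a-\ell\), we have
\(\rho_0=8p\) where \(\psi>0\) and \(\rho_0=0\) where \(\psi<0\). Therefore
\[
\sum\psi\rho_0=8\sum\psi_+\,p .
\]

\emph{Step 3: The central region.}
Fix a centred cube \(\mathcal Q\subset E\) so large that
\(\gamma(\mathcal Q)>0.99\) and, for large \(m\),
\(C_1e^{-|s|^2/(2m)}\le\frac1{10}\) whenever \(s\) is within \(\ell_\infty\)-distance
\(2\) of \(E\setminus\sqrt{m/3}\,\mathcal Q\). Partition \(\mathcal Q\) into finitely
many cubes \(Q\) of diameter at most \(c_1/200\). Let \(p_Q\) be \(p\) conditioned on
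\(\sqrt m\,Q\), and let \(z_Q\) be its mean. Put \(t=1/\sqrt3\).

Let \(x\) be regular with \(S(x)\in t\sqrt m\,Q\). Then
\(|S(x)-tz_Q|\le c_1\sqrt m/200\). Choose \(\rho'\) as in Step~1 with mean
\(200(S(x)-tz_Q)\). The probability measure
\[
\rho=t\,p_Q+\tfrac1{200}\rho'+\bigl(1-t-\tfrac1{200}\bigr)\rho_0
\]
has mean \(S(x)\) and is at most a fixed multiple of \(p\). By
Lemma~\ref{lem:lift},
\[
U_\psi(x)\ge3.3\sum\psi_+\,p-t\sum\psi_-\,p_Q-0.02\sum\psi_-\,q .
\]
Let \(X\) be the set of all these \(x\), over all \(Q\). The two Gaussian limits
give
\[
\mu_F(X)\ge0.98,\qquad
\mu_F\{S(x)\in t\sqrt m\,Q\}=(1+o(1))\,p(\sqrt m\,Q).
\]
Since \(p=q\) on \(\sqrt m\,\mathcal Q\) and \(t+0.02<0.6\), integration yields
\[
\int_XU_\psi\,d\mu_F\ge3\sum\psi_+\,p-0.6\sum\psi_-\,q .
\]

\emph{Step 4: The remaining points.}
Lemma~\ref{lem:round} gives
\(U_\psi(x)\ge-\sum_{\|s-S(x)\|_\infty\le2}\psi_-(s)\). For each \(s\), we claim
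\[
\mu_F\{x\notin X:\|S(x)-s\|_\infty\le2\}\le\bigl(\tfrac1{10}+o(1)\bigr)q(s).
\]
Points with \(S(x)\notin t\sqrt m\,\mathcal Q\) contribute at most \(q(s)/10\),
by~\eqref{eq:tail} and the choice of \(\mathcal Q\). The other points outside
\(X\) are irregular, and contribute \(o(1)q(s)\) by Lemma~\ref{lem:primal}. So the
integral over \(F\setminus X\) is at least \(-(0.1+o(1))\sum\psi_-q\). Add this to
Step~3. None of the thresholds on \(m\) depends on \(a\).
\end{proof}

\section{Tilting the section}
\label{sec:tilt}

For a linear map \(H:E\to E^\perp\), define the even labelling
\[
\chi_H(v,\pm e_i)=\pm\frac1m\bigl(HS(v)\bigr)_{j(i)} .
\]
It is linear on each facet, and we use the same symbol for its extension to
\(\partial K\).

\begin{lemma}[Primal response]\label{lem:tiltprimal}
One has \(\bigl|n\int\chi_H\,d\mu\bigr|\le C\|H\|/m\).
\end{lemma}

\begin{proof}
The quantity \(n\int\chi_H\,d\mu\) is the logarithmic derivative at \(t=0\) of the
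volume of
\[
\bigl\{x\in L:\ |x_i-t(HS(x))_{j(i)}/m|\le1\text{ for all }i\bigr\}.
\]
Slicing by \(S\), this volume is proportional to
\(\int_E\prod_ju_m((z-tHz)_j)\,dz\). The orthogonal complement of \((I-tH)E\) is
\((I+tH^*)E^\perp\), and both parametrizations have Jacobian \(1+O(t^2)\). By
Fourier inversion the volume is proportional to
\[
(1+O(t^2))\int_{E^\perp}\Theta(\xi+tH^*\xi)^m\,d\xi,
\qquad\Theta(\xi)=\prod_{j=1}^N\frac{\sin\xi_j}{\xi_j}.
\]
On all of \(\R^N\) we have \(|\Theta(\xi)|\le(1+|\xi|^2/3)^{-1/2}\) and
\(\nabla\Theta(\xi)=-\xi/3+O(|\xi|^3)\). Since \(H^*\xi\in E\), we have
\(\langle\xi,H^*\xi\rangle=0\). So the derivative of the integral at \(t=0\) has
absolute value at most
\[
Cm\|H\|\int_{E^\perp}|\xi|^4|\Theta(\xi)|^{m-1}\,d\xi\le C\|H\|\,m^{-1-k/2}.
\]
The integral itself is at least \(cm^{-k/2}\) at \(t=0\), because \(m\) is even.
\end{proof}

\begin{lemma}[Arithmetic corner of the polar]\label{lem:tiltpolar}
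For every \(H\) there is a rule such that
\(n\langle\pi,\chi_H\rangle\le-c\|H\|/\sqrt m\).
\end{lemma}

\begin{proof}
The values of \(\chi_H\) at the vertices of a cell add up to
\(\langle\sigma,Hs\rangle/m\). Since \(\langle s,Hs\rangle=0\),
\begin{equation}\label{eq:corner}
n\langle\pi,\chi_H\rangle
=\frac1m\sum_J\sum_{s\in\Lambda_J}\omega(J,s)\,\langle\sigma-s,Hs\rangle .
\end{equation}

Use one fixed generic vector for all \(s\notin\Gamma_0\). Then \(\sigma-s\) is
constant on each of the finitely many nonzero cosets of \(\Gamma_0\) in
\(\Lambda_J\). On such a coset, \eqref{eq:local} shows that
\(\sum\omega(J,s)\,s/\sqrt m\) tends to a multiple of the mean of \(\gamma\), which
is zero. These cosets contribute \(o(m^{-1/2})\|H\|\) to~\eqref{eq:corner}.

For \(s\in\Gamma_0\), the tie rule~\eqref{eq:tie} applies to every \(j\in J\). Put
\(z=Hs\) and \(\tau=\tau(s)\). Cramer's rule, with \(J'=J\setminus\{j\}\), gives
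\[
\sum_J|\det A_J|\sum_{j\in J}\sign(A_J^{-1}\tau)_j\,z_j
=\sum_{|J'|=k-1}\sign\det(A_{J'},\tau)\,\det(A_{J'},Az).
\]
Choose \(\tau(s)\) generic and so close to \(-Az\) that the right side equals
\(-\sum_{J'}|\det(A_{J'},Az)|\). This is at most \(-c|z|\), because \(A\) has rank
\(k\) and is injective on \(E^\perp\). The estimates~\eqref{eq:local} are uniform in
the rule, and \(\Gamma_0\) has full rank. So \(\Gamma_0\) contributes at most
\[
m^{-1/2}\Bigl(-c\int_E|Hy|\,d\gamma(y)+o(1)\|H\|\Bigr).
\]
The integral is at least \(c\|H\|\).
\end{proof}

\section{Mahler stability and universality}
\label{sec:universal}

\begin{theorem}[Stability of replicated rational sections]\label{thm:sections}
Let \(E\subset\R^N\) be a nonzero rational subspace of codimension \(k\ge1\).
There is \(m_0(E)\) such that \(K_m(E)\) is stable for every even
\(m\ge m_0(E)\). With \(n=Nm-k\),
\[
\VM\bigl(K_m(E)\bigr)=\Bigl(\Bigl(\frac{2\sqrt3}{\pi}\Bigr)^k+o(1)\Bigr)\frac{4^n}{n!}
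\qquad(m\to\infty,\ m\text{ even}).
\]
\end{theorem}

\begin{proof}
Let \(\mathcal G\) be generated by \(-I\) and the permutations within rows. By
Theorem~\ref{thm:criterion}, Proposition~\ref{prop:rigid} and
Lemma~\ref{lem:average}, it suffices to show \(D(\varphi)>0\) for every
nontrivial \(\mathcal G\)-invariant \(\varphi\).

The stabilizer of \(i\) is transitive on the vertices of \(F_{e_i}\) with a given
sum vector. So \(\varphi(v,\pm e_i)=\varphi_{j(i)}(\pm S(v))\) for some functions
\(\varphi_1,\dots,\varphi_N\). Proposition~\ref{prop:pocket} gives decompositions
\[
\varphi_j(s)=\psi_j(s)+\alpha_j+\langle\beta_j,s\rangle .
\]
Let \(\psi\) be the labelling defined by the \(\psi_j\). With \(j=j(i)\), the
remainder is
\[
(\varphi-\psi)(v,\pm e_i)
=\pm\Bigl(\alpha_j\Bigl(v_i-\frac{S_j(v)}m\Bigr)+\frac1m\bigl(H'S(v)\bigr)_j\Bigr)
\]
for a linear map \(H':E\to\R^N\). The first term comes from a map of \(L\) into
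\(\ker S\), so it is trivial. The component of \(H'\) with values in \(E\) also
gives a trivial labelling. Thus, modulo trivial labellings,
\(\varphi=\psi+\chi_H\) with \(H:E\to E^\perp\).

Take the rule of Lemma~\ref{lem:tiltpolar}. Since \(\chi_H\) is linear on facets,
\eqref{eq:Dlower} gives
\[
D(\varphi)\ge\Bigl(\int\chi_H\,d\mu-\langle\pi,\chi_H\rangle\Bigr)
+\sum_w\Bigl(\int_{F_w}U_{\psi(\cdot,w)}\,d\mu-\sum_{v\in F_w}\pi(v,w)\psi(v,w)\Bigr).
\]
By Lemmas~\ref{lem:tiltprimal} and~\ref{lem:tiltpolar}, the first bracket is at
least \(n^{-1}(cm^{-1/2}-Cm^{-1})\|H\|\). For \(w=\pm e_i\), combine
Proposition~\ref{prop:pocket}, the bounds~\eqref{eq:sandwich} and
\(2n\mu(F_w)=1+o(1)\). Since \(p\) and \(q\) are even, \(2n\) times the bracket of
\(w\) is at least
\[
(1-o(1))\sum(\psi_{j(i)})_+\,p+\bigl(\tfrac14-o(1)\bigr)\sum(\psi_{j(i)})_-\,q .
\]
All errors are independent of \(\varphi\), and \(p,q>0\) on \(\Gamma\). For large
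\(m\) we conclude that \(D(\varphi)>0\) unless \(H=0\) and \(\psi=0\). In that case
\(\varphi\) is trivial.

In the normalization of Section~\ref{sec:polar}, \(\vol(K)\) is \(2^{n+k}\) times
the density at \(0\) of \(AS(x)\), for \(x\) uniform in the cube. The estimates for
\(u_m\) in Lemma~\ref{lem:primal} give
\[
\vol(K)=(1+o(1))\,2^{n+k}(2\pi m/3)^{-k/2}(\det AA^T)^{-1/2}.
\]
Multiply by \(\vol(K^\circ)=Z/n!\) and use~\eqref{eq:Z}.
\end{proof}

\begin{theorem}[Universality of strict local minimizers]\label{thm:universal}
\leavevmode
\begin{enumerate}
\item Every polytope with rational vertices is affinely equivalent to a face of
a stable polytope.
\item Every normed space whose unit ball is a polytope with rational vertices is
isometric to the range of a norm-one projection in a space whose unit ball is a
stable polytope. Every finite-dimensional normed space is
\((1+\varepsilon)\)-isomorphic to such a range, for each \(\varepsilon>0\).
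\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may assume the polytope has positive dimension. Scale its \(d\) facet slack
functions by positive rationals so that they take values in \([0,2]\), and
subtract \(1\). This identifies the polytope with \(\mathcal A\cap[-1,1]^d\) for a
rational affine subspace \(\mathcal A\) of dimension less than \(d\). Let
\[
E=\operatorname{span}\{(y+\mathbf1,2):y\in\mathcal A\}\subset\R^{d+1}.
\]
In each of the first \(d\) rows, fix \(m-1\) coordinates at signs with sum \(1\).
Fix the whole last row at signs with sum \(2\). The resulting face of \(K_m(E)\)
is
\[
\{y\in[-1,1]^d:(y+\mathbf1,2)\in E\}=\mathcal A\cap[-1,1]^d .
\]
Theorem~\ref{thm:sections} makes \(K_m(E)\) stable for large even \(m\).

(2) The facet functionals identify the unit ball with \(E\cap[-1,1]^N\) for a
rational subspace \(E\). Repeating one functional ensures \(E\ne\R^N\). Replacing
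each row by its average is a projection of \(L\) that maps \(K_m(E)\) into itself.
Its range consists of the points with constant rows and is isometric to
\((E,\|\cdot\|_\infty)\). The last assertion follows by approximating the unit
ball by rational symmetric polytopes.
\end{proof}

\begin{corollary}[Distant and low-lying minimizers]
\leavevmode
\begin{enumerate}
\item For every \(C\) there is a stable polytope at Banach--Mazur distance greater
than \(C\) from every unconditional body of its dimension.
\item As \(n\to\infty\) with \(n\equiv3\pmod4\), the number of linearly
inequivalent stable polytopes in \(\R^n\) with \(\VM<1.11\cdot4^n/n!\) tends to
infinity.
\end{enumerate}
\end{corollary}

\begin{proof}
The Gordon--Lewis constant~\cite{GL} equals \(1\) for spaces with a
\(1\)-unconditional basis, and is unbounded on finite-dimensional spaces. It does
not increase on passing to the range of a norm-one projection, and an isomorphism
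changes it by at most its distortion. So (1) follows from
Theorem~\ref{thm:universal}(2).

For (2), take \(A=(1,b)\) with \(b=1,\dots,M\), so that \(n=2m-1\). For large even
\(m\) all \(M\) sections are stable, and \(2\sqrt3/\pi<1.11\). The facet functionals
\(e_i\) satisfy a single linear relation, with coefficients \(1\) and \(b\). A linear
equivalence preserves this relation up to signs, order and scale, so it
preserves \(b\).
\end{proof}

\begin{remark}[An arithmetic hypothesis is needed]
A function on a separable metric space has at most countably many strict local
minimizers. Hence only countably many affine types of polytopes occur as faces
of stable polytopes, and rationality cannot simply be deleted from
Theorem~\ref{thm:universal}(1).
\end{remark}

\section{Conclusion and open problems}

Linear growth of the Mahler volume at a symmetric polytope is decided by the
piecewise linear functional \(D\). For replicated rational sections of the cube,
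three facts make \(D\) positive on nontrivial even labellings. The sign vectors in
the section force rigidity. The variance gap penalizes the bending of facets.
The lattice \(\Gamma_0\) penalizes tilts of the section. The resulting minimizers
include every rational polytope among their faces.

The proof gives no explicit value of \(m_0(E)\), and the dimension of the
minimizer depends on the prescribed face. Theorem~\ref{thm:criterion} also does
not decide local minimality when \(D\ge0\) has nontrivial even zeros. We leave
the following questions open.

\begin{enumerate}
\item Is every polytope with real algebraic vertices affinely equivalent to a
face of a stable polytope?
\item How does the least admissible \(m_0(E)\) depend on \(N\) and on the size of
the entries of \(A\)?
\item Are there local minimizers of dimension at least two whose Banach--Mazur
distances to the Euclidean ball tend to \(1\)?
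\end{enumerate}

\end{document}
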